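\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[textwidth=460pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\cont}{\mathscr{H}^\delta_\infty}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}

\title[A universal regularizer]{From trade-off invariance to uniqueness:\\ a universal regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
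By the Trade-off Invariance Principle, the minimizers of $H_\alpha=F+\alpha G$ share the value of $G$ for all but countably many $\alpha$. We ask whether $G$ can be chosen, once and for all, so that the minimizers themselves coincide, and we show that it can. On any separable Hilbert space we construct a strongly convex $G$ of class $C^r$, $r\geq2$, arbitrarily close to the Tikhonov regularizer, with the following property. For \emph{every} weakly lower semi-continuous $F$ of class $C^s$ with $s>r$, and for almost every $\alpha>0$, the critical points of $H_\alpha$ are non-degenerate and have distinct values. If $s\geq3$, the exceptional parameters form a set of Hausdorff dimension zero. Neither the condition $s>r$ nor the threshold $3$ can be relaxed. In particular, on $\R^n$ generic uniqueness requires $n$ regularizers if they are as smooth as the objectives, and only one if it may be slightly rougher.
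\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider a regularized functional
\begin{equation}\label{eq:def_H}
H_\alpha(u)\coloneqq F(u)+\alpha G(u),\qquad u\in U,\quad \alpha\in(0,+\infty).
\end{equation}
The Trade-off Invariance Principle of Fornasier, Klemenc and Scagliotti \cite[Theorems~1.1 and~1.2]{FKS} asserts that, apart from countably many $\alpha$, the regularizer $G$ is constant on the minimizers of $H_\alpha$, and has a common limit along all minimizing sequences when the infimum is finite. Thus one generic parameter determines one scalar feature of the solution. A count of dimensions suggests that it cannot do more. Indeed, for $F(u)=(\|u\|^2-1)^2$ and $G(u)=\frac12\|u\|^2$ on $\R^n$, the minimizers fill a sphere for every $\alpha<4$.

In applications, however, $F$ comes from the data, while $G$ is chosen by the user, usually in advance. This leads to the following question:
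\begin{quote}
\emph{Is there a single convex regularizer $G$ such that, for every smooth $F$, a generic value of $\alpha$ determines the minimizer of $H_\alpha$, and not just its trade-off?}
\end{quote}
The answer is affirmative, even in infinite dimension. From now on, $U$ is a real separable Hilbert space. We begin with the statement for minimizers.

\begin{theorem}[Universal Regularizer I]\label{thm:min}
For every $\e\in(0,\frac12]$ there exists $G=\frac12\|\cdot\|^2+g$ of class $C^2$, with $\|g\|_{C^2(U)}\leq\e$, that has the following property. Let $F\colon U\to\R$ be of class $C^3$, bounded below and sequentially weakly lower semi-continuous. Then, for all $\alpha>0$ outside a set of Hausdorff dimension zero, there are $u_\alpha\in U$ and $c_\alpha>0$ such that
\begin{equation}\label{eq:growth}
H_\alpha(u)\geq H_\alpha(u_\alpha)+c_\alpha\|u-u_\alpha\|^2\qquad\text{for every }u\in U.
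\end{equation}
In particular, $u_\alpha$ is the only minimizer, and every minimizing sequence converges strongly to it.
\end{theorem}

\begin{remark}
The point of the theorem is the order of the quantifiers. The exceptional set depends on $F$, but $G$ does not. In particular, $F$ may be designed with full knowledge of $G$.
\end{remark}

Perturbations that produce uniqueness or non-degeneracy have a long history. The results we know of draw the perturbation from a family with at least $\dim U$ parameters. This is the case for linear perturbations \cite[Section~2]{Milnor}, \cite{Stegall}, for the perturbations of Marino and Prodi \cite{MP}, and for smooth variational principles \cite{DGZ}. Closest to our question is the work of Bottman, Cooper and Lerario \cite{BCL}, who ask which regularizers turn a loss function on $\R^n$ into a Morse function. Building on \cite{Lerario}, they show that $\sum_{j=1}^n\alpha_ju_j^2$ does so for generic $(\alpha_1,\dots,\alpha_n)$, and that two one-parameter regularizers, including $\alpha\|u\|^2$, do not. The multi-parameter versions of the Principle in \cite[Theorem~4.1]{FKS} and \cite{KS} allow any number of parameters, and they give uniqueness of the vector of objective values only.

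Theorem~\ref{thm:min} follows from our main result, which concerns all critical points. For real $s\geq0$, we denote by $\|\phi\|_{C^s(V)}$ the largest of the numbers $\sup_V\|D^k\phi\|$, $0\le k\leq\lfloor s\rfloor$, and, if $s\notin\Z$, of the H\"older seminorm of $D^{\lfloor s\rfloor}\phi$ with exponent $s-\lfloor s\rfloor$. We say that $\phi$ is \emph{of class $C^s$} if it is $\lfloor s\rfloor$ times continuously Fr\'echet differentiable and this norm is finite near each point. A smooth $\phi$ is \emph{Gevrey} if each point has a neighborhood on which $\|D^k\phi\|\leq C^{k+1}(k!)^a$ for some $C,a$ and all $k$. Real-analytic functionals are Gevrey.

\begin{defn}
A critical point $u$ of $H_\alpha$ is \emph{Fredholm} if the Hessian $\nabla^2H_\alpha(u)$ is a Fredholm operator, and \emph{non-degenerate} if the Hessian is invertible. Given $G$, the \emph{exceptional set} $E(F)$ consists of those $\alpha>0$ for which $H_\alpha$ has a degenerate Fredholm critical point, or two distinct Fredholm critical points with the same value.
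\end{defn}

\begin{theorem}[Universal Regularizer II]\label{thm:main}
For every $r\in[2,+\infty)$ and $\e\in(0,\frac12]$ there exists $G=\frac12\|\cdot\|^2+g$ of class $C^r$, with $\|g\|_{C^r(U)}\leq\e$, such that
\begin{equation}\label{eq:main}
\dimH E(F)\leq(3-s)_+
\end{equation}
for every $s>r$ and every $F$ of class $C^s$ on an open subset of $U$. Hence $E(F)$ is always Lebesgue negligible, and it has dimension zero if $s\geq3$.

Moreover, there is a regularizer of the same form, with the same bound and of class $C^\infty$, for which $\dimH E(F)=0$ for every Gevrey functional $F$.
\end{theorem}

\begin{remark}
All critical points are Fredholm if $\dim U<\infty$. For the regularizers above, the same is true in any dimension if $F$ is sequentially weakly lower semi-continuous (Lemma~\ref{lem:fredholm}). In these cases, $\alpha\notin E(F)$ means that $H_\alpha$ is a Morse function with distinct critical values.
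\end{remark}

The mechanism behind these results is that $G$ carries small oscillations at many scales, which a smoother $F$ cannot cancel along a large set of parameters. The next result shows that this gap in regularity is necessary, and that without it the count of dimensions is correct.

\begin{theorem}[Optimality]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Let $1\leq m<n$ and $s\in[1,+\infty]$, and let $G_1,\dots,G_m\colon\R^n\to\R$ be of class $C^s$. There is $F$ of class $C^s$, bounded below, such that $F+\sum_j\alpha_jG_j$ has infinitely many minimizers for every $\alpha\in[0,1]^m$.
\item[(ii)] Let $2<s<3$, and let $G\colon\R\to\R$ be non-constant and of class $C^2$. There is $F$ of class $C^s$ such that $\dimH E(F)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The construction of $G$ is probabilistic, and it gives no bound on $c_\alpha$. We do not know whether some strongly convex $G$ makes $E(F)$ countable for all smooth $F$, nor whether \eqref{eq:main} is the best bound for $2<s<3$.
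\end{remark}

Our proof combines two known ideas. The first is that a typical or random function can be more regular only on small sets, as in the restriction theorems of Elekes \cite{Elekes}, Kahane and Katznelson \cite{KK}, and Angel, Balka, M\'ath\'e and Peres \cite{ABMP}. The second is Yomdin's approach to Sard-type theorems through Taylor polynomials and coverings of semialgebraic sets \cite{YC}.

In Section~\ref{sec:finite} we construct a finite-dimensional perturbation that works simultaneously for a whole ball of $C^s$ objectives. In Section~\ref{sec:main} we add up countably many such perturbations and obtain Theorems~\ref{thm:main} and~\ref{thm:min}. Section~\ref{sec:sharp} contains the proof of Theorem~\ref{thm:sharp}, and Section~\ref{sec:consequences} some applications.

\section{Derivation of the finite-dimensional estimate}\label{sec:finite}

Fix $d\geq1$, and let $p\coloneqq d(d+1)/2$ be the dimension of the space $\mathrm{Sym}_d$ of symmetric matrices. For a function $f(x,\tau)$ of $(x,\tau)\in\R^d\times\R$, we write
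\[
Jf\coloneqq(f,\nabla_xf,\nabla_x^2f)\in\R\times\R^d\times\mathrm{Sym}_d,
\]
and we use the norm $|(a,v,A)|\coloneqq\max\{|a|,|v|,|A|\}$. The closed set
\[
\Sigma\coloneqq\{(a,v,A): v=0,\ a\det A=0\}
\]
is algebraic of dimension $p$. It consists of the jets at critical points that are degenerate or have value zero. Later on, the value zero will encode a tie between two critical points.

\begin{proposition}\label{prop:key}
Let $2\leq r<s$, $\delta>(3-s)_+$ and $\e\in(0,1]$, and let $K\geq1$ be an integer. There exist $\theta>0$ and $\phi\in C_c^\infty(\R^d)$, with $\|\phi\|_{C^r}\leq\e$, for which the following holds. Let $Q\times I\subset[-K,K]^{d+1}$ be the product of a closed ball and a closed interval, and let $f$ satisfy
\begin{equation}\label{eq:admissible}
\|f\|_{C^s(Q\times I)}\leq K,\qquad \partial_\tau\partial_ef\geq1/K\ \text{ on }Q\times I
\end{equation}
for some unit vector $e\in\R^d$. Then
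\[
\cont\big(\{\tau\in I:\ \dist(J(f+\phi)(x,\tau),\Sigma)\leq\theta\text{ for some }x\in Q\}\big)\leq\e,
\]
where $\cont$ is the $\delta$-dimensional Hausdorff content.
\end{proposition}

We first need an anisotropic form of the usual covering bound for semialgebraic sets (cf.~\cite[Chapter~5]{YC}). We use the fact that the members of a semialgebraic family have a uniformly bounded number of connected components \cite[Chapter~3]{vdD}.

\begin{lemma}[Covering Lemma]\label{lem:cover}
For every semialgebraic family of subsets of a fixed cube of $\R^N$ there is $C$ with the following property. If $W$ belongs to the family and $L_1,\dots,L_N\geq1$, then $W$ can be covered by
$C\max_\Gamma\prod_{k\in\Gamma}L_k$
boxes with sides $1/L_1,\dots,1/L_N$. Here $\Gamma$ ranges over the empty set and over those $\Gamma\subset\{1,\dots,N\}$ for which the coordinate projection $\pi_\Gamma W\subset\R^\Gamma$ has positive measure.
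\end{lemma}

\begin{proof}
Call such sets $\Gamma$ admissible. Take a grid of closed boxes with the given sides. After a generic translation, a grid flat $\{\pi_\Gamma=\text{const}\}$ can meet $W$ only if $\Gamma$ is admissible.

If a box meets $W$, choose a face of minimal dimension that meets $W$, possibly the box itself. The relative boundary of this face misses $W$. Hence its relative interior contains a whole connected component of the intersection of $W$ with the flat spanned by the face. For each $\Gamma$, at most $C\prod_{k\in\Gamma}L_k$ grid flats meet the cube, and each of them cuts $W$ in at most $C$ components. A component determines the face, and a face belongs to at most $2^N$ boxes.
\end{proof}

We now describe a random candidate for $\phi$. Choose $\sigma\in(r,s)$ such that $\kappa\coloneqq(3-\sigma)_+<\delta$, and put $m\coloneqq\lceil s\rceil$. The construction involves two large integers $b$ and $j_0$, to be chosen in this order, with $b^{2-\sigma}\leq\frac12$. Until the end of Lemma~\ref{lem:branch}, constants depend only on $d,r,\sigma,s$ and on the order of the derivative involved. In particular, they do not depend on $b$.

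Let $\ell_j\coloneqq b^{-j}$, and let $\mathcal Q_j$ be the family of cubes $q=z_q+\ell_j[0,1]^d\subset[-K,K]^d$ with $z_q\in\ell_j\Z^d$. The $b^d$ cubes of $\mathcal Q_{j+1}$ contained in $q$ are its \emph{children}. Fix $\chi\in C_c^\infty((-1,2)^d)$ equal to $1$ near $[0,1]^d$. To each cube $q$ we attach a polynomial $p_q$ of degree at most $2$, all coefficients being independent and uniform in $[-1,1]$. For $j\geq j_0$ we set
\[
\psi_j(x)\coloneqq\ell_j^\sigma\sum_{q\in\mathcal Q_j}(\chi p_q)\Big(\frac{x-z_q}{\ell_j}\Big),\qquad S_j\coloneqq\sum_{j_0\leq i<j}\psi_i.
\]
Since the supports have bounded overlap,
\begin{equation}\label{eq:size}
\|D^k\psi_j\|_\infty\leq C\ell_j^{\sigma-k},\qquad \|S_j\|_{C^r}\leq C\sum_{i\geq j_0}\ell_i^{\sigma-r},\qquad \|D^{m+1}S_j\|_\infty\leq C\ell_j^{\sigma-m-1}.
\end{equation}
At level $j$ we measure jets with the norm
\[
|(a,v,A)|_j\coloneqq\max\{\ell_j^{-\sigma}|a|,\ \ell_j^{1-\sigma}|v|,\ \ell_j^{2-\sigma}|A|\},
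\]
and we denote by $\dist_j$ the corresponding distance. We have $|J\psi_j|_j\leq C_0$ and $|\cdot|_j\leq\frac12|\cdot|_{j+1}$. Therefore
\begin{equation}\label{eq:tail}
|J(S_n-S_j)|_j\leq2C_0\qquad\text{for } n\geq j.
\end{equation}
Given a polynomial $P(x,\tau)$ of degree at most $m$, we say that $q\in\mathcal Q_j$ is \emph{$P$-marked} if
\[
\dist_j\big(J(P+S_j)(x,\tau),\Sigma\big)\leq2C_0+2\qquad\text{for some }(x,\tau)\in q\times\R.
\]
This event depends only on the random coefficients of the levels below $j$.

\begin{lemma}[Branching Lemma]\label{lem:branch}
There is $C_1\geq1$, independent of $b$, $j_0$, $j$ and $P$, such that the number $Y_q$ of $P$-marked children of any $q\in\mathcal Q_j$ satisfies
\[
\mathbb E\,[\,Y_q\mid\text{levels below }j\,]\leq C_1b^\kappa .
\]
\end{lemma}

\begin{proof}
We condition on the levels below $j$. Let $T$ be the Taylor polynomial of $S_j$ of degree $m$ at $z_q$. For $y\in[0,1]^d$, define
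\[
\tilde P(y,\tau)\coloneqq\ell_j^{-\sigma}(P+T)(z_q+\ell_jy,\tau),\qquad w(y)\coloneqq\ell_j^{-\sigma}(S_{j+1}-T)(z_q+\ell_jy).
\]
The polynomial $\tilde P$ is deterministic, and $\|w\|_{C^3([0,1]^d)}\leq C$ by \eqref{eq:size}. Moreover, $w-p_q$ is independent of $p_q$. For fixed $y$, the map from the coefficients of $p_q$ to $Jp_q(y)$ is linear and triangular, with a non-zero determinant that does not depend on $y$. Hence the random vector $Jw(y)$ has a density bounded by $C$.

Put $\beta\coloneqq b^{1-\kappa}=\min\{b,b^{\sigma-2}\}$. Call a jet $(a,v,A)$ \emph{small} if $|a|,|v|\leq C/b$ and $|A|\leq C/\beta$. The set $\Sigma$ is invariant under separate rescalings of $a$, $v$ and $A$. So, if a child is $P$-marked, there are a point $y$ in the rescaled child and a small jet $\xi'$ such that $(y,Jw(y)+\xi')$ belongs to
\[
W\coloneqq\big\{(y,\xi-J\tilde P(y,\tau)):\ y\in[0,1]^d,\ \tau\in\R,\ \xi\in\Sigma\big\}\cap[-C,C]^{2d+1+p}.
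\]
These sets form a semialgebraic family, parametrized by the coefficients of $\tilde P$.

We apply Lemma~\ref{lem:cover} with $L_k=b$ for the coordinates of $(y,a,v)$, and $L_k=\beta$ for those of $A$. Since $\dim W\leq d+1+p$, an admissible $\Gamma$ has at most $d+1+p$ elements. The projection of $W$ to the variables $(y,v)$ lies in the image of $(y,\tau)\mapsto(y,-\nabla_y\tilde P(y,\tau))$. Hence $\Gamma$ contains at most $d+1$ coordinates of $(y,v)$, and at most $d+2$ coordinates of $(y,a,v)$. As $\beta\leq b$, the set $W$ is covered by $Cb^{d+2}\beta^{p-1}$ boxes.

Pick a point $(y^*,\xi^*)\in W$ in one of these boxes. If the box contains a point $(y,Jw(y)+\xi')$ with $y\in[0,1]^d$ and $\xi'$ small, then $Jw(y^*)-\xi^*$ is small as well (with a larger constant), because $Jw$ is $C$-Lipschitz. This has probability at most $Cb^{-d-1}\beta^{-p}$. Each box accounts for at most $3^d$ children, so the expectation of $Y_q$ is at most
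\[
C\,b^{d+2}\beta^{p-1}\cdot b^{-d-1}\beta^{-p}=Cb/\beta=Cb^\kappa. \qedhere
\]
\end{proof}

To pass from one polynomial to all functions $f$, we use that $s>\sigma$. Because of this, a single Taylor polynomial describes $f$ accurately during many consecutive levels.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $\Lambda\coloneqq2C_1b^\kappa$. Since $\kappa<\delta$, we can fix $b$ so large that $2\Lambda<b^\delta$. We also fix $\lambda\in(1,s/\sigma)$. From now on, constants may depend on $b$, $\lambda$ and $K$, but not on $j_0$ or $f$.

\emph{Step 1: choice of a realization.} Let $\mathcal P_i$ be the set of polynomials in $(x,\tau)$ of degree at most $m$ with coefficients in $\ell_i^s\Z\cap[-i,i]$. Given $i\geq j_0$, $q_0\in\mathcal Q_i$ and $P\in\mathcal P_i$, put $\mathcal A_i\coloneqq\{q_0\}$. For $j\geq i$, let $\mathcal A_{j+1}$ be the family of $P$-marked children of the cubes in $\mathcal A_j$.

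Condition on the levels below $j$, which determine $\mathcal A_j$. Then $Y_q$ depends only on the polynomials $p_{q'}$ with $q'\in\mathcal Q_j$ touching $q$. We split $\mathcal A_j$ into $3^d$ classes according to $z_q/\ell_j$ modulo $3$. Within a class, the variables $Y_q/b^d\in[0,1]$ are independent. For independent $X_k\in[0,1]$, the bound $\mathbb E\exp X_k\leq\exp(2\mathbb EX_k)$ and Markov's inequality give
\[
\mathbb P\Big(\sum X_k>2\sum\mathbb EX_k+t\Big)\leq\exp(-t).
\]
Taking $t=i^2$ and using Lemma~\ref{lem:branch}, we see that
\begin{equation}\label{eq:recursion}
\#\mathcal A_{j+1}\leq\Lambda\,\#\mathcal A_j+(3b)^di^2
\end{equation}
fails with probability at most $3^d\exp(-i^2)$.

For each $i$ there are at most $\exp(Ci)$ triples $(q_0,P,j)$ with $i\leq j\leq\lambda i$. Hence, if $j_0$ is large, some realization satisfies \eqref{eq:recursion} for all $i\geq j_0$ and all these triples. We fix such a realization. Since $\Lambda\geq2$, the quantity $\#\mathcal A_j+(3b)^di^2$ grows at most by the factor $\Lambda$ at each step. For $j_0$ large, this yields
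\begin{equation}\label{eq:descendants}
\#\mathcal A_j\leq i^3\Lambda^{j-i}\qquad\text{for } i\leq j\leq\lambda i.
\end{equation}
We also take $j_0$ so large that $\|S_n\|_{C^r}\leq\e$ for all $n$, which is possible by \eqref{eq:size}, and that $i^3\leq2^{\lfloor\lambda i\rfloor-i}$ for all $i\geq j_0$. Define $j_{h+1}\coloneqq\lfloor\lambda j_h\rfloor$. Let $n$ be a large term of this sequence, and set
\[
\phi\coloneqq S_n,\qquad\theta\coloneqq\ell_n^\sigma .
\]

\emph{Step 2: approximation of $f$.} Let $f$ satisfy \eqref{eq:admissible}, and let $Z\subset Q\times I$ be the set where $\dist(J(f+\phi),\Sigma)\leq\theta$. On $Z$ we have $|\partial_e(f+\phi)|\leq\theta$. Therefore
\[
|\tau-\tau'|/K\leq2\theta+(K+1)|x-x'|\qquad\text{for }(x,\tau),(x',\tau')\in Z.
\]
Writing $Z_q\coloneqq Z\cap(q\times\R)$, we obtain
\begin{equation}\label{eq:diam}
\operatorname{diam}Z_q\leq C\ell_i\qquad\text{for }q\in\mathcal Q_i,\ i\leq n.
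\end{equation}
Let $j_0\leq i\leq n$, and let $q_0\in\mathcal Q_i$ with $Z_{q_0}\neq\emptyset$. The Taylor polynomial of $f$ of degree $\lfloor s\rfloor$ at a point of $Z_{q_0}$ has coefficients bounded by $C$. If $j_0$ is large, rounding them gives $P\in\mathcal P_i$ such that
\[
|\nabla_x^k(f-P)|\leq C\ell_i^{s-k}\quad\text{on }Z_{q_0},\qquad k=0,1,2.
\]
Now $s-k>\lambda(\sigma-k)>0$. Hence, again for $j_0$ large, $|J(f-P)|_j\leq1$ on $Z_{q_0}$ for all $j\leq\lambda i$. Together with \eqref{eq:tail} and the choice of $\theta$, this gives
\[
\dist_j\big(J(P+S_j),\Sigma\big)\leq2C_0+2\quad\text{on }Z_{q_0},\qquad i\leq j\leq\min\{\lambda i,n\}.
\]
By induction on $j$ in this range, every cube $q\in\mathcal Q_j$ with $q\subset q_0$ and $Z_q\neq\emptyset$ belongs to the family $\mathcal A_j$ associated with $(q_0,P)$.

\emph{Step 3: counting.} Let $\nu_j$ be the number of $q\in\mathcal Q_j$ with $Z_q\neq\emptyset$. Step~2 and \eqref{eq:descendants} show that $\nu_{j_{h+1}}\leq(2\Lambda)^{j_{h+1}-j_h}\nu_{j_h}$ whenever $j_{h+1}\leq n$. Thus $\nu_n\leq(2\Lambda)^n\,\#\mathcal Q_{j_0}$. By \eqref{eq:diam}, the projection of $Z$ to the $\tau$-axis has content at most
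\[
C\nu_n\ell_n^\delta\leq C\,(2\Lambda b^{-\delta})^n\,\#\mathcal Q_{j_0}.
\]
The right-hand side does not depend on $f$, $Q$ or $I$, and it is smaller than $\e$ for $n$ large.
\end{proof}

\section{Derivation of Theorems~\ref{thm:min} and~\ref{thm:main}}\label{sec:main}

We transfer Proposition~\ref{prop:key} to $U$ by a Lyapunov--Schmidt reduction with uniform bounds. In this section, subscripts $x,y,\tau$ denote partial derivatives.

\begin{lemma}[Reduction Lemma]\label{lem:reduction}
Let $d\geq1$ and $M\geq1$, let $s>2$ be non-integer, and put $\gamma\coloneqq\min\{1,s-2\}$. There is an integer $K=K(d,s,M)\geq M$ with the following property. Let $V=Q\times B\times I$ be a product of closed balls in $\R^d$, in a Hilbert space and in $\R$. Let $\Psi$ be of class $C^s$ near $V$, and assume that, on $V$,
\begin{equation}\label{eq:reduction}
\|\Psi\|_{C^s}\leq M,\quad\|\Psi_{yy}^{-1}\|\leq M,\quad\|y-y'\|\leq M\|\Psi_y(x,y,\tau)-\Psi_y(x,y',\tau)\|.
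\end{equation}
Assume also that $\Psi_y(x,\cdot,\tau)$ has a zero $\bar y(x,\tau)$ in the interior of $B$ for all $(x,\tau)\in Q\times I$. Set $f(x,\tau)\coloneqq\Psi(x,\bar y(x,\tau),\tau)$. Then:
\begin{enumerate}
\item[(a)] $\|f\|_{C^s(Q\times I)}\leq K$, and $f_{x\tau}$ is the value at $(x,\bar y,\tau)$ of
\[
\omega[\Psi]\coloneqq\Psi_{x\tau}-\Psi_{xy}\Psi_{yy}^{-1}\Psi_{y\tau}.
\]
\item[(b)] Let $\phi(x)$ and $R(x,y)$ be of class $C^2$, with $\|R\|_{C^2(Q\times B)}\leq\eta\leq1/K$. Let $(x,y,\tau)\in V$, and suppose that $(x,y)$ is a critical point of $\Psi(\cdot,\cdot,\tau)+\phi+R$ at which the value is zero or the Hessian is not injective. Then
\[
\dist\big(J(f+\phi)(x,\tau),\Sigma\big)\leq K\eta^\gamma.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
All constants depend only on $d,s,M$. By the implicit function theorem, $D\bar y=-\Psi_{yy}^{-1}(\Psi_{yx},\Psi_{y\tau})$, evaluated at $(x,\bar y,\tau)$. Thus $\bar y$ is $C$-Lipschitz, and repeated use of this identity gives $\|D\bar y\|_{C^{s-2}}\leq C$. Since $\Psi_y$ vanishes at $(x,\bar y,\tau)$, we have $Df=(\Psi_x,\Psi_\tau)$ at that point. Hence $\|Df\|_{C^{s-1}}\leq C$, and one more differentiation gives $f_{x\tau}=\omega[\Psi]$ and
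\begin{equation}\label{eq:schur}
f_{xx}=\Psi_{xx}-\Psi_{xy}\Psi_{yy}^{-1}\Psi_{yx}.
\end{equation}
This proves (a).

In (b) we have $\|\Psi_y(x,y,\tau)\|\leq\eta$, so $\|y-\bar y\|\leq M\eta$. Consequently, the value, gradient and Hessian of $\Psi+\phi$ at $(x,\bar y)$ differ by $O(\eta^\gamma)$ from those of $\Psi+\phi+R$ at $(x,y)$. In particular $(f+\phi)_x=O(\eta^\gamma)$. If the critical value is zero, then also $f+\phi=O(\eta^\gamma)$, and we are done.

Otherwise, let $(h,k)$ be a unit vector in the kernel of the Hessian. At $(x,\bar y,\tau)$ we have
\[
\Psi_{yx}h+\Psi_{yy}k=O(\eta^\gamma),\qquad(\Psi_{xx}+\phi_{xx})h+\Psi_{xy}k=O(\eta^\gamma).
\]
The first relation gives $k=-\Psi_{yy}^{-1}\Psi_{yx}h+O(\eta^\gamma)$, and hence $|h|\geq1/C$ if $K$ is large. The second relation and \eqref{eq:schur} then give $(f+\phi)_{xx}h=O(\eta^\gamma)$. So the symmetric matrix $(f+\phi)_{xx}$ has an eigenvalue of size $O(\eta^\gamma)$, and it lies within that distance of a singular symmetric matrix.
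\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: construction of $G$.} Fix a countable dense subset of $U$, and let $\mathcal X$ be the countable family of non-zero subspaces spanned by finitely many of its elements. We identify each $X\in\mathcal X$ isometrically with some $\R^d$. A \emph{task} is a quadruple $(X,Q,s,\delta)$, where $X\in\mathcal X$, $Q\subset X$ is a closed ball with rational center and radius, $s>r$ is rational and non-integer, and $\delta>(3-s)_+$ is rational. We arrange the tasks in a sequence in which each of them occurs infinitely often.

Starting from $G^0\coloneqq\frac12\|\cdot\|^2$, we define smooth functionals $G^i$, whose derivatives are bounded on bounded sets, and numbers $\eta_i>0$. Let $(X,Q,s,\delta)$ be the $i$-th task. Let $\Pi$ be the orthogonal projection onto $X$, and let $\zeta\in C_c^\infty(X)$ equal $1$ near $Q$ and vanish outside the doubled ball $2Q$. Put
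\[
M_i\coloneqq\exp(i^2)+2\|G^{i-1}\|_{C^s(\{\|u\|\leq i\})},\qquad K_i\coloneqq K(\dim X,s,M_i).
\]
We apply Proposition~\ref{prop:key} with the parameters $r,s,\delta,K_i$ and with an accuracy $\e_i\leq1/i$, and obtain $\phi_i$ and $\theta_i$. We take $\e_i$ so small that $g_i\coloneqq(\zeta\phi_i)\circ\Pi$ satisfies
\begin{equation}\label{eq:gi}
\|g_i\|_{C^r(U)}\leq2^{-i}\min\{\e,\eta_1,\dots,\eta_{i-1}\}.
\end{equation}
Then we set $G^i\coloneqq G^{i-1}+g_i$, and we choose $\eta_i\leq1/K_i$ with $K_i\eta_i^{\min\{1,s-2\}}\leq\theta_i$. The limit $G\coloneqq G^0+\sum_ig_i$ has the required form, and
\begin{equation}\label{eq:remainder}
\|G-G^i\|_{C^2(U)}\leq\eta_i/2,\qquad\nabla^2G\geq\tfrac12\Id .
\end{equation}

\emph{Step 2: two types of configurations.} Let $F$ be of class $C^{s_*}$ with $s_*>r$, and let $\delta>(3-s_*)_+$ be rational. Choose a rational non-integer $s\in(r,s_*)$ with $\delta>(3-s)_+$. It suffices to show that $E(F)$ is $\mathscr H^\delta$-negligible. We use the variable $\tau=1/\alpha$ and the functional $\Phi(u,\tau)\coloneqq\tau F(u)+G(u)=\tau H_\alpha(u)$.

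A critical point of $\Phi(\cdot,\tau)$ at which $\nabla F=0$ must be the unique critical point of $G$. At that point, the kernels of $\tau\nabla^2F+\nabla^2G$ for different $\tau$ are orthogonal with respect to the scalar product defined by $\nabla^2G$. By separability, only countably many of them are non-trivial. A self-adjoint Fredholm operator with trivial kernel is invertible. Hence, up to a countable set, every exceptional $\tau$ belongs to a configuration $(w,\tau)$ of one of the following types:
\begin{enumerate}
\item[(D)] $w=u$, where $u$ is a Fredholm critical point of $\Phi(\cdot,\tau)$ with non-injective Hessian, and $\nabla F(u)\neq0$;
\item[(T)] $w=(u,v)$, where $u\neq v$ are non-degenerate critical points of $\Phi(\cdot,\tau)$ with the same value, and $\nabla F(u)\neq0$.
\end{enumerate}
We put $\Psi(w,\tau)\coloneqq\Phi(u,\tau)$ for type (D), and $\Psi(w,\tau)\coloneqq\Phi(u,\tau)-\Phi(v,\tau)$ for type (T). In both cases, $w$ is a critical point of $\Psi(\cdot,\tau)$ with a non-injective Hessian or with value zero.

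Fix a configuration $(w_0,\tau_0)$. By the Lindel\"of property, it is enough to find a neighborhood $V$ of it in which the configurations of the same type have an $\mathscr H^\delta$-negligible set of parameters $\tau$.

\emph{Step 3: choice of a task.} Let $L\coloneqq\nabla_u^2\Phi(u_0,\tau_0)$. We claim that there is $X\in\mathcal X$ whose orthogonal projection $\Pi$ has the following properties, where $\Pi^\perp\coloneqq\Id-\Pi$:
\begin{enumerate}
\item the operator $T\coloneqq\Pi+\Pi^\perp L\Pi^\perp$ is invertible;
\item $\Pi\nabla F(u_0)-\Pi LT^{-1}\Pi^\perp\nabla F(u_0)\neq0$;
\item for type (T), $\Pi(u_0-v_0)\neq0$.
\end{enumerate}
Let $X_0$ be spanned by $\nabla F(u_0)$ and, for type (T), by $u_0-v_0$. The compression of $L$ to $X_0^\perp$ is self-adjoint and Fredholm. Adding its kernel to $X_0$, we get a finite-dimensional space $X_1$ such that the compression of $L$ to $X_1^\perp$ is invertible. Thus (1)--(3) hold for $X_1$. These conditions are open in $\Pi$ for the operator norm, and the claim follows by approximating a basis of $X_1$.

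We write $w=(x,y)$, where $x=\Pi u$, and $y=\Pi^\perp u$ or $y=(\Pi^\perp u,v)$ according to the type. The operator $L_0\coloneqq\Psi_{yy}(w_0,\tau_0)$ is invertible by (1) and, for type (T), by the non-degeneracy of $v_0$. The vector in (2) is $\omega[\Psi](w_0,\tau_0)$. Hence there are a unit vector $e\in X$ and $c,\rho>0$ such that
\begin{equation}\label{eq:local}
\|\Id-L_0^{-1}\Psi_{yy}\|\leq\tfrac14,\qquad\langle\omega[\Psi],e\rangle\geq2c
\end{equation}
whenever $|x-x_0|$, $\|y-y_0\|$ and $|\tau-\tau_0|$ are at most $\rho$. We take $\rho<\tau_0$ so small that, in this region, $u$ and $v$ stay inside balls on which $F$ has finite $C^s$ norm. For type (T) we also require $3\rho<|\Pi(u_0-v_0)|$.

Let $B$ be the closed ball of radius $\rho$ around $y_0$. Choose a rational ball $Q$ and a closed interval $I$ such that $V\coloneqq Q\times B\times I$ is a neighborhood of $(w_0,\tau_0)$ contained in the region above, and
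\begin{equation}\label{eq:center}
\|L_0^{-1}\Psi_y(x,y_0,\tau)\|\leq\rho/8\qquad\text{on }Q\times I.
\end{equation}
For type (T), our choice of $\rho$ ensures that $\Pi v\notin2Q$ throughout $V$.

\emph{Step 4: conclusion.} Let $i$ be a large index whose task is $(X,Q,s,\delta)$. Define $\Psi^i$ like $\Psi$, with $G^{i-1}$ in place of $G$. Since $\Psi^i\to\Psi$ in $C^2(V)$, the functional $\Psi^i$ satisfies \eqref{eq:local} and \eqref{eq:center} with the constants $\frac12$, $c$ and $\rho/4$, respectively. So $y\mapsto y-L_0^{-1}\Psi^i_y(x,y,\tau)$ is a $\frac12$-contraction of $B$ into its interior. This provides the zero $\bar y$ needed in Lemma~\ref{lem:reduction}, and the last two bounds in \eqref{eq:reduction} with the constant $2\|L_0^{-1}\|$.

The contribution of $F$ to $\|\Psi^i\|_{C^s(V)}$ does not depend on $i$, and so it is eventually smaller than $\exp(i^2)$. Thus \eqref{eq:reduction} holds with $M=M_i$ for large $i$. For large $i$ we also have $c\geq1/K_i$ and $Q\times I\subset[-K_i,K_i]^{\dim X+1}$. By Lemma~\ref{lem:reduction}(a), the reduced function $f^i$ satisfies \eqref{eq:admissible} with $K=K_i$.

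Near $V$ we have $g_i(u)=\phi_i(x)$ and, for type (T), $g_i(v)=0$. By \eqref{eq:remainder},
\[
\Psi=\Psi^i+\phi_i(x)+R^i(x,y),\qquad\|R^i\|_{C^2}\leq\eta_i.
\]
By Lemma~\ref{lem:reduction}(b), every configuration $(x,y,\tau)\in V$ of the given type satisfies
\[
\dist\big(J(f^i+\phi_i)(x,\tau),\Sigma\big)\leq\theta_i.
\]
By the choice of $\phi_i$, the parameters of these configurations form a set of content $\cont\leq1/i$. This set does not depend on $i$, and $i$ can be taken arbitrarily large. So the set is $\mathscr H^\delta$-negligible, and \eqref{eq:main} is proved.

\emph{Step 5: the smooth regularizer.} We repeat the construction with tasks $(X,Q,\delta)$, where $\delta>0$ is rational. At stage $i$, we replace $r$ by $r+i$ in Proposition~\ref{prop:key}, and $s$ by a non-integer $s_i\in(r+i,r+i+1)$. Note that $s_i>3$. In addition to \eqref{eq:gi} we require $\|g_i\|_{C^{r+i}}\leq2^{-i}$, so that $G$ is of class $C^\infty$.

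If $F$ is Gevrey, we choose $\rho$ in Step~3 so that the Gevrey bounds hold on the balls considered there. The contribution of $F$ to $\|\Psi^i\|_{C^{s_i}(V)}$ is then at most $\exp(Ci\log i)$, which is again eventually smaller than $\exp(i^2)$. The rest of Step~4 is unchanged, and it now applies to every rational $\delta>0$.
\end{proof}

To deduce Theorem~\ref{thm:min}, we check that the Fredholm property follows from the usual hypothesis of the direct method.

\begin{lemma}\label{lem:fredholm}
Let $F,G\colon U\to\R$ be of class $C^2$, with $\nabla^2G\geq\frac12\Id$ and $F$ sequentially weakly lower semi-continuous. Then $\nabla^2H_\alpha(u)$ is Fredholm for all $u\in U$ and $\alpha>0$.
\end{lemma}

\begin{proof}
If not, Weyl's criterion gives an orthonormal sequence $(e_k)$ with $\nabla^2H_\alpha(u)e_k\to0$. Hence $\limsup_k\langle\nabla^2F(u)e_k,e_k\rangle\leq-\alpha/2$. Since $e_k\rightharpoonup0$, Taylor's formula yields
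\[
\limsup_{k\to\infty}F(u+te_k)\leq F(u)-\tfrac\alpha4t^2+o(t^2)<F(u)
\]
for small $t>0$. This contradicts the lower semi-continuity of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Take $G$ from Theorem~\ref{thm:main} with $r=2$, so that $\dimH E(F)=0$, and let $\alpha\notin E(F)$. The functional $H_\alpha$ is coercive and sequentially weakly lower semi-continuous, so it has a minimizer $u_\alpha$. By Lemma~\ref{lem:fredholm}, this minimizer is unique and its Hessian is invertible. The Hessian is also non-negative, so \eqref{eq:growth} holds near $u_\alpha$. It holds for large $\|u\|$ too, because $F$ is bounded below.

To obtain it in the remaining annulus, it suffices to show that every minimizing sequence $(u_k)$ converges strongly to $u_\alpha$. By uniqueness, $u_k\rightharpoonup u_\alpha$. Both $F$ and $G$ are sequentially weakly lower semi-continuous and $H_\alpha(u_k)\to H_\alpha(u_\alpha)$, so $G(u_k)\to G(u_\alpha)$. Strong convexity now gives
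\[
\tfrac14\|u_k-u_\alpha\|^2\leq G(u_k)-G(u_\alpha)-\langle\nabla G(u_\alpha),u_k-u_\alpha\rangle\to0. \qedhere
\]
\end{proof}

\section{Derivation of Theorem~\ref{thm:sharp}}\label{sec:sharp}

Part (i) is elementary. For part (ii) we use a theorem of M\'ath\'e \cite{Mathe}: \emph{if $0<\gamma<1$, every measurable real function on a compact interval is $\gamma$-H\"older on some compact set of Hausdorff dimension $1-\gamma$.} We also use Frostman's lemma and Marstrand's projection theorem \cite[Chapters~8 and~9]{Mattila}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Take a point where the differential of $(G_1,\dots,G_m)$ attains its maximal rank $k\leq m<n$. Near this point, we complete $k$ of the functions $G_j$ to a system of coordinates by adding affine functions. After translating and rescaling, we get a $C^s$ chart $(x,z)$ with image $(-1,1)^{n-1}\times(-1,1)$ in which no $G_j$ depends on $z$.

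Let $\chi\coloneqq\chi_1(x)\chi_2(z)$, extended by zero, where $\chi_1,\chi_2$ are smooth compactly supported functions with values in $[0,1]$ that equal $1$ near the origin. Put $F\coloneqq\sum_jG_j^2-\Lambda\chi$ with $\Lambda>0$. For $\alpha\in[0,1]^m$,
\[
F+\sum_j\alpha_jG_j=\Gamma_\alpha-\Lambda\chi,\qquad\text{where }\ \Gamma_\alpha\coloneqq\sum_j(G_j^2+\alpha_jG_j)\geq-m/4.
\]
If $\Lambda$ is large, this functional is smaller than $-m/4$ at the center of the chart, for all such $\alpha$. Hence it has a global minimizer $(x,z)$ in the support of $\chi$. Since $\Gamma_\alpha$ does not depend on $z$, every $(x,z')$ with $\chi_2(z')=1$ is also a minimizer.

(ii) Put $\gamma\coloneqq s-2$. Up to a reflection, $G'>0$ on some compact interval $I$. By M\'ath\'e's theorem, $G''/G'$ agrees with a $\gamma$-H\"older function $\psi\colon\R\to\R$ on a compact set $A_0\subset I$ of positive dimension. By Frostman's lemma, there are $t\in(0,1)$ and a probability measure $\mu$ on $A_0$ such that intervals of radius $\rho$ have mass at most $C\rho^t$.

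For each $k\geq k_0$, remove from $A_0$ the open intervals of radius $2^{-2k/t}$ centered at the points of $2^{-k}\Z$. The mass removed is at most $C\sum_{k\geq k_0}2^{-k}$, which is less than $1$ if $k_0$ is large. So the remaining compact set $A$ has $\mu(A)>0$, and $\dimH A\geq t$. Every interval of length $2^{2-k}$ contains a removed interval of generation $k$. Therefore the function $h(x)\coloneqq\int_0^x\dist(z,A)^\gamma\,dz$ satisfies
\[
|h(x)-h(x')|\geq C^{-1}|x-x'|^{2(1+\gamma)/t}\qquad\text{for }x,x'\in I,
\]
and hence $\dimH h(A)>0$.

For $c\in\R$, let $F_c$ be a primitive of $-\exp\big(\int_0^x\psi+c\,h(x)\big)$. It is of class $C^s$, and $F_c''/F_c'=\psi=G''/G'$ on $A$. Thus each $x\in A$ is a degenerate critical point of $F_c+\alpha G$ for $\alpha=-F_c'(x)/G'(x)>0$. This parameter satisfies
\[
\log\alpha=a(x)+c\,h(x),\qquad\text{where }\ a(x)\coloneqq\int_0^x\psi-\log G'(x).
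\]
The compact planar set $\{(a(x),h(x)):x\in A\}$ has positive dimension. By Marstrand's theorem, so has its projection $\{a(x)+c\,h(x):x\in A\}$ for almost every $c$. For such $c$ we get $\dimH E(F_c)>0$.
\end{proof}

\section{Consequences and applications}\label{sec:consequences}

In this section, $G$ is the regularizer used in the proof of Theorem~\ref{thm:min}, and $F$ satisfies the assumptions of that theorem.

\subsection{The regularization path and the value function}
The set of parameters for which \eqref{eq:growth} holds is open. Indeed, let $\alpha$ be such a parameter. For $\alpha'$ near $\alpha$, the minimizers $u$ of $H_{\alpha'}$ stay in a bounded set and satisfy
\[
c_\alpha\|u-u_\alpha\|^2\leq(\alpha-\alpha')\big(G(u)-G(u_\alpha)\big).
\]
So they lie in a small ball around $u_\alpha$, on which $H_{\alpha'}$ is strongly convex. Thus $H_{\alpha'}$ has a unique and non-degenerate minimizer, and \eqref{eq:growth} follows for $\alpha'$ as before.

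By the implicit function theorem, the path $\alpha\mapsto u_\alpha$ is therefore of class $C^1$ outside a relatively closed subset of $(0,+\infty)$ of dimension zero. Outside the same set, the value function $\alpha\mapsto\min_UH_\alpha$ is of class $C^2$, with derivative $G(u_\alpha)$.

\subsection{The {\L}ojasiewicz inequality and gradient flows}
In \cite[Theorem~5.1]{FKS}, the Principle is extended to critical points under the assumption that every $H_\alpha$ satisfies a local {\L}ojasiewicz inequality. With our regularizer, this inequality becomes a conclusion. For $\alpha\notin E(F)$ all critical points are non-degenerate, and so
\[
|H_\alpha(v)-H_\alpha(u)|\leq C_u\|\nabla H_\alpha(v)\|^2
\]
for every $u\in U$ and all $v$ near $u$. Moreover, every pre-compact trajectory of $\dot u=-\nabla H_\alpha(u)$ converges, because its limit set is connected and consists of isolated critical points. Two such trajectories with the same limiting energy have the same limit.

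\subsection{Inverse problems and penalized optimal control}
Let $A$ be a sequentially weakly continuous map of class $C^3$ from $U$ to a Hilbert space, and let $F(u)\coloneqq\|A(u)-y\|^2$. Theorem~\ref{thm:min} applies, with the same $G$, to every forward map $A$ and every datum $y$. No injectivity of $A$, smallness of the non-linearity or genericity of $y$ is needed.

For instance, let $U=L^2([0,T],\R^m)$, and consider the system
\[
\dot x=h_0(x)+\sum_{j=1}^mu_jh_j(x),\qquad x(0)=x_0,
\]
with smooth vector fields on $\R^n$ that are bounded together with all their derivatives. The endpoint map $u\mapsto x_u(T)$ is smooth and sequentially weakly continuous (see, e.g., \cite{Trelat}). For the penalized cost $|x_u(T)-x_T|^2+\alpha G(u)$, the Principle shows that all optimal controls miss the target by the same distance, for generic $\alpha$ \cite[Section~6.2]{FKS}. With the control cost $G$ constructed here, the optimal control is unique for all $\alpha$ outside a set of dimension zero, whatever the vector fields, the initial state and the target.

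\end{document}
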